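# Sharp Bounds for Off-Policy Evaluation in Partially Observable Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines what confounded logs reveal about the value of a policy in a Partially Observable Markov Decision Process (POMDP) when the invertibility conditions for exact evaluation fail. We keep one half of those conditions, an informative past. Proxies may be weak or absent, and the hidden state may have any size and any memory. The values consistent with the logs then form an interval, whose endpoints solve a Bellman recursion with a concave or convex envelope at every step. The recursion yields a necessary and sufficient condition for exact evaluation, and it reduces to Importance Sampling when the envelopes are dropped. When no proxy is used and the influence of the hidden state is bounded, the interval can be estimated from a number of episodes polynomial in the horizon. It can also be approximated in polynomial time for any fixed number of hidden states. Without such restrictions, approximating it is PSPACE-hard.

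## 1 Introduction

Off-policy evaluation (OPE) asks for the value of an *evaluation policy*, given logs of a *behavior policy*. In a POMDP the behavior policy may act on a state that the logs do not contain. Tennenholtz, Mannor and Shalit (2020) showed that the value can still be recovered from two views of that state, a past observation and a current proxy, provided the matrix linking them is invertible. Later identification results relax the form of this condition, but they still need both views to be rich.

Often one view is missing. The main remaining tool is then sensitivity analysis, and the methods that scale to long horizons assume that the confounder has no memory. Persistent confounders have been singled out as the unresolved case (Bruns-Smith 2021; Kausik et al. 2024).

Our starting point is that **the logs limit what the behavior policy could have known**. Describe each hidden state by the forecast it gives of the remaining log. The past determines the directions in which this forecast can vary. The future determines how far it can go, since no probability may become negative. We show that these constraints lead to the exact set of possible values.

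Section 2 defines the problem. In Section 3, Theorem 1 gives the sharp bounds. Section 4 characterizes when they meet (Theorem 2), which recovers identification under the conditions of Tennenholtz et al. Section 5 takes up their question about Importance Sampling (IS). Section 6 gives the statistical and computational guarantees (Theorems 3 and 4) and the hardness result (Theorem 5). Two situations motivate the setting.

**Medical Treatment:** A physician reads the chart and also sees the patient. Earlier chart entries carry information about the patient's condition. None of them is a valid proxy, because each may influence the treatment.

**Noisy Sensors:** A driver reacts to hazards that change quickly and that a camera records with unknown error. The recording is a good proxy, but earlier frames say little about the current hazard.

In both cases one view is available, and our bounds apply.

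## 2 Preliminaries

### 2.1 Model

Fix a horizon $L\ge1$ and a discount $\gamma\in(0,1]$. An episode starts with a record $h_0$, drawn jointly with a hidden state $u_0$. The record contains an observed state $z_0$ and any earlier observations. At times $t=0,\dots,L$, with independent randomness,
$$o_t\sim O_t(\cdot|z_t,u_t),\qquad a_t\sim\pi_b^{(t)}(\cdot|z_t,u_t),\qquad (y_t,u_{t+1})\sim T_t(\cdot|z_t,u_t,a_t).$$
We call $o_t$ the *proxy*. The *outcome* $y_t$ determines the reward $r(y_t)\in[0,1]$ and the next observed state $z_{t+1}=z(y_t)$, and may contain other measurements. The log records $x_t=(o_t,a_t,y_t)$. The history is $h_t=(h_0,x_0,\dots,x_{t-1})$, and $P^b$ is the law of the complete log.

All spaces are finite, but the hidden spaces have unknown and unbounded size. States of probability zero are discarded. The behavior policy gives every action positive probability. This model contains the POMDP and the Decoupled POMDP of Tennenholtz et al., and it also lets the reward be drawn jointly with the next state.

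A model is *proxy-free* if $o_t$ is constant. Any model can be made proxy-free by moving $o_t$ into $y_{t-1}$ and $o_0$ into $h_0$.

### 2.2 Forecasts

The *forecast* $c_u$ of a state $(z,u)$ at time $t$ is the law of $(x_t,\dots,x_L)$ from that state under the behavior policy. Let $b_h$ be the law of the same variables given $h_t=h$, and let $p_{t,z}$ be their law given $z_t=z$. Define
$$E_t(z)=\operatorname{span}\{b_h: h\text{ ends in }z\},\qquad d=\max_{t,z}\dim E_t(z).$$
These spaces are determined by $P^b$. Since $b_h=\sum_uP^b(u|h)c_u$, the dimension $d$ is at most the number of hidden states, however many observed states there are.

For a law $c$ of $(x_t,\dots,x_L)$, write $c(o)$, $c(a)$ and $c(y|a)$ for its first-step probabilities. Write $c^{ay}$ for the law of the later steps given $(a,y)$. If $c\in E_t(z)$, then $c^{ay}\in E_{t+1}(z(y))$, because $b_h(x,\cdot)=b_h(x)\,b_{hx}$. We often omit $z$.

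**Assumption 1 (Informative Past).** Every forecast $c_u$ at $(t,z)$ lies in $E_t(z)$.

Equivalently, a function of the future whose mean is zero given every history also has mean zero given every state. This holds if the matrix $P^b(U_t|H_t)$, over histories ending in $z$, has independent rows. That is the history half of the usual rank conditions (Tennenholtz et al. 2020; Nair and Jiang 2021; Uehara et al. 2023).

The other half suffices as well. If the laws $O_t(\cdot|z,u)$ are linearly independent in $u$, then the proxy-free form of the model satisfies Assumption 1 for any dynamics, including i.i.d. hidden states.

The next assumption is optional, and $\Lambda=\infty$ means that it is dropped.

**Assumption 2 (Bounded Influence).** Every forecast satisfies $\Lambda^{-1}p_{t,z}\le c_u\le\Lambda p_{t,z}$.

It holds at every horizon if changing $u_t$ changes the probability of each $(x_t,u_{t+1})$ by a factor of at most $\Lambda$.

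### 2.3 Policy Evaluation

An evaluation policy draws $a_t\sim\pi_e(\cdot|h_t,o_t)$. Its value is $v=\mathbb E^e\sum_t\gamma^tr(y_t)$.

A *restriction* is a family $\mathcal C_t(z)$ of sets of forecasts. A model is *admissible* if its log has law $P^b$ and all its forecasts lie in these sets. By default the restriction is the one given by Assumptions 1 and 2, and $I(\Lambda)$ denotes the closure of the set of values of admissible models.

> *Our task is to determine $I(\Lambda)$ from $P^b$ and $\pi_e$.*

## 3 Sharp Bounds for POMDPs

We first find the forecasts that a hidden state can have. Let $\mathcal S_{L+1}$ consist of the law of the empty future. Let $\mathcal S_t(z)$ consist of the laws $c\in\mathcal C_t(z)$ such that:

- $o_t$ is independent of all the other variables;
- $c(a)>0$ for all $a$;
- $c^{ay}\in\operatorname{conv}\mathcal S_{t+1}(z(y))$ whenever $c(y|a)>0$.

A *split* of $b\in\operatorname{conv}\mathcal S_t(z)$ is a finite convex combination $b=\sum_i\lambda_ic_i$ with $c_i\in\mathcal S_t(z)$.

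The evaluation policy can remember past proxies, but the environment cannot respond to them. We therefore carry a nonnegative measure $m$ on histories, of total mass $|m|$. Given $c$, it is updated by
$$m^{ay}(hoay)=m(h)\,c(o)\,\pi_e(a|h,o).$$
Starting from $V^\pm_{L+1}=0$, define
$$Q_t^\pm(m,c)=\sum_{a,y}c(y|a)\Big[|m^{ay}|\,r(y)+\gamma V^\pm_{t+1}(m^{ay},c^{ay})\Big],\tag{1}$$
$$V_t^+(m,b)=\sup\sum_i\lambda_iQ_t^+(m,c_i),\qquad V_t^-(m,b)=\inf\sum_i\lambda_iQ_t^-(m,c_i).\tag{2}$$
The extrema in (2) range over the splits of $b$. Thus $V^+$ is the concave envelope of $Q^+$, and $V^-$ is the convex envelope of $Q^-$. We write $h$ for the unit mass at $h$.

**Theorem 1 (Sharp Bounds).** Fix any restriction and any evaluation policy. An admissible model exists if and only if $b_{h_0}\in\operatorname{conv}\mathcal S_0(z_0)$ for every $h_0$. In that case the values of the admissible models form an interval with endpoints
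$$v^\pm=\sum_{h_0}P^b(h_0)\,V_0^\pm(h_0,b_{h_0}).$$

*Proof.* See Appendix A.

Under Assumption 1, Theorem 1 replaces a search over POMDPs of all sizes by envelopes in dimension at most $d-1$. If $\pi_e$ ignores past proxies, in particular in the proxy-free case, $m$ can be replaced by a single history. Other knowledge, such as a range for the behavior probabilities, is added by shrinking $\mathcal C_t$.

Assumption 1 is weaker than the rank condition that motivates it. The next result shows that imposing the rank condition itself cannot improve the bounds once the records contain irrelevant noise.

**Proposition 1.** Consider the proxy-free case, and suppose that each $b_h$ has the same support as $p_{t,z}$. Every point of $I(\infty)$ is a limit of values of models in which all the matrices $P^b(U_t|H_t)$ have independent rows. The logs of these models have law $P^b$, with an independent uniform label attached to $h_0$ and to each outcome. The labels are ignored by $\pi_e$.

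*Proof.* See Appendix A.

## 4 Exact Evaluation

Call a history *live* if $P^b(h_0)>0$ and each of its steps satisfies $p_{k,z_k}(x_k)>0$ and $\pi_e(a_k|h_k,o_k)>0$. A *bridge* is a family of linear functionals $\ell_t(h,\cdot)$ on $E_t(z)$, with $\ell_{L+1}=0$, such that
$$\ell_t(h,c)=\sum_{o,a,y}c(o)\,\pi_e(a|h,o)\,c(y|a)\big[r(y)+\gamma\ell_{t+1}(hoay,c^{ay})\big]\tag{3}$$
for all live $h$ and all $c\in\mathcal S_t(z)$. A linear functional of $c$ is the mean of a function of the future. A bridge is therefore a confounded analogue of the future-dependent value function of Uehara et al. (2023).

A model has *positive transitions* if every hidden state compatible with the next observed state has positive probability after every possible $(u,a,y)$, and likewise after every $h_0$.

**Theorem 2 (Exact Evaluation).** Suppose $I(\Lambda)$ is nonempty.

1. If a bridge exists, then $I(\Lambda)$ is the single point $\sum_{h_0}P^b(h_0)\ell_0(h_0,b_{h_0})$.
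2. Suppose that some admissible model has positive transitions and that $\pi_e$ ignores past proxies. If $I(\Lambda)$ is a single point, then a bridge exists.

*Proof.* See Appendix A.

In the setting of part 2, no identification argument can succeed where (3) has no solution.

**Corollary 1.** If the map $e\mapsto(e(o,a))_o$ is injective on $E_t(z)$ for all $t,z,a$, then every evaluation policy has a bridge.

*Proof.* Given $\ell_{t+1}$, the expression
$$\sum_{o,y}\pi_e(a|h,o)\big[r(y)e(o,a,y)+\gamma\ell_{t+1}(hoay,e(o,a,y,\cdot))\big]$$
is linear in $e\in E_t(z)$. By injectivity it equals $\sum_o\beta_a(o)e(o,a)$ for some $\beta_a$. For $c\in\mathcal S_t$, the terms of (3) with action $a$ sum to this expression at $e=c$, divided by $c(a)$. Since $c(o,a)=c(o)c(a)$, we may take $\ell_t(h,c)=\sum_{a,o}\beta_a(o)c(o)$. ∎

The hypotheses of Theorems 1 and 2 of Tennenholtz et al. imply Assumption 1 and make the proxy laws linearly independent. They therefore imply the hypothesis of Corollary 1.

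## 5 Importance Sampling

Tennenholtz et al. study IS with weights $\pi_e(a_t|h_t)/P^b(a_t|h_t)$ and ask for weaker conditions under which it is unbiased. In the proxy-free case its expectation is the value of $\pi_e$ in the *history model* $u_t=h_t$. This value is given by recursion (1) with the envelopes omitted.

Each $b_h$ is a mixture of hidden-state forecasts, and Assumptions 1 and 2 are preserved by mixing. So the history model is admissible whenever any model is, and we obtain the following.

**Corollary 2.** In the proxy-free case, a nonempty $I(\Lambda)$ contains the IS value. Hence IS is unbiased in all admissible models if and only if the value is identified.

Under positive transitions, Theorem 2 makes this condition explicit. For a deterministic policy choosing $a$ at $h$, equation (3) says that the product $c(a)\,\ell_t(h,c)$ is affine in $c$. This forces one of its two factors to be constant. When the condition fails, the bounds can still be narrow.

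### 5.1 A Persistent Confounder

Let $\gamma=1$. The log contains only the actions and a reward at time $L$, equal to one if the patient is then healthy.

At time $0$ there is a single hidden state, and treatment is assigned by a fair coin. The patient is then sick with probability $1/3$ if treated and $2/3$ otherwise. Afterwards the physician treats the sick with probability $2/3$ and the healthy with probability $1/3$. Treatment cures the sick with probability $1/2$ and keeps the healthy well. Without treatment, the sick stay sick and the healthy fall sick with probability $1/2$. The physician's value is $1/2$. Let $\pi_e$ always treat.

For $t\ge1$, the elements of $E_t$ of mass one are $q\,c_{\rm sick}+(1-q)\,c_{\rm healthy}$ with $q\in\mathbb R$. At time $L$ the reward forces $q\in[0,1]$. At earlier times, positive action probabilities require $-1<q<2$. Treatment maps $q$ to $q/(1+q)$, and no treatment maps it to $1/(2-q)$. By induction $\mathcal S_t$ is the segment $q\in[0,1]$.

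Equation (1) now reads $Q_t^\pm(q)=V_{t+1}^\pm(q/(1+q))$. With $k=L-t$, induction gives
$$V_t^-(q)=1-\frac{q}{1+kq},\qquad V_t^+(q)=1-2^{-k}q.$$
Indeed both $Q_t^\pm$ are convex, so the lower envelope is the function itself and the upper envelope is its chord. Setting $t=1$ and $q=1/3$,
$$I(\infty)=\Big[\,1-\frac1{L+2},\ 1-\frac{2^{1-L}}3\,\Big].$$
The lower endpoint is the IS value and the upper endpoint is the truth. The width tends to zero as the horizon grows, with no proxy and no sensitivity parameter.

Compare this with an analysis that knows only the true range $[1/3,2/3]$ of the behavior probabilities. Given treatment at time $0$, the next $k$ actions are all treatments with probability $3^{-k}(3+k)/3$. The same logs arise from the following model.

- A third of these patients are incurable and are treated with probability $1/3$.
- The others are treated with probability $(3+k)/(6+3k)$ after $k$ further treatments, and end healthy if always treated.
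- After the first omitted treatment, everyone follows the history model. The final step is as in the true model.

Here $\pi_e$ has value $2/3$ at every horizon. Any such analysis therefore has width at least $1/3-o(1)$.

## 6 Estimation and Computation

This section concerns the proxy-free case, so $x=(a,y)$. For $\Lambda<\infty$ and $0<\varepsilon\le1$, call an interval $\hat I$ *$\varepsilon$-sharp* if
$$I(\Lambda)\ \subseteq\ \hat I\ \subseteq\ I((1+\varepsilon)\Lambda)+[-\varepsilon,\varepsilon].$$

A law $P$ of the log is *$K$-conditioned* if the nonzero values of $P(h_0)$ and $p_{t,z}(x)$ are at least $1/K$, and every $e\in E_t(z)$ satisfies
$$|e|\le K\|e\|_1\,p_{t,z}\qquad\text{and}\qquad e=\sum_h\omega(h)P(h,\cdot)\ \text{ for some }|\omega|\le K\|e\|_1.\tag{4}$$
The sum is over histories ending in $z$. The number $K$ is a condition number of the matrix of pasts and futures, as in spectral learning. It is finite for every law.

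**Theorem 3 (Estimation).** Suppose $P^b$ is $K$-conditioned, has dimension at most $d$, and has $I(\Lambda)\ne\emptyset$. Let $D=d|\mathcal H_0|+(L+1)d^2|\mathcal Z||\mathcal A||\mathcal Y|$. Given $d$, $K$ and
$$N=O\!\left(\frac{\Lambda^4K^6L^6}{\varepsilon^4}\Big(D\log(2L)+\log\frac1\beta\Big)\right)$$
independent episodes, one can construct intervals that, with probability at least $1-\beta$, are $\varepsilon$-sharp for all history-dependent evaluation policies simultaneously.

For computation, $P^b$ is given by rational vectors and matrices with
$$P^b(h_0,x_0,\dots,x_L)=\alpha^\top A_{L,x_L}\cdots A_{0,x_0}\nu(h_0).$$
Any POMDP with rational parameters provides such a representation. The policy is a rational finite-state controller with deterministic memory updates. Let $S$ be the size of the input.

**Theorem 4 (Computation).** If $I(\Lambda)\neq\emptyset$, an $\varepsilon$-sharp interval can be computed in time $(S\Lambda/\varepsilon)^{O(d)}$.

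Only the hidden part of the state enters the exponent. The time is polynomial in the horizon and in the number of observed states.

**Theorem 5 (Hardness).** There is a constant $\varepsilon_0>0$ such that approximating the upper endpoint of $I(\infty)$ within $\varepsilon_0$ is PSPACE-hard, even for a policy that always takes the same action. The problem is NP-hard even when $d\le3$.

*Proofs.* See Appendix A.

## 7 Related Work

**Confounded POMDPs:** The model and the IS question are due to Tennenholtz et al. (2020), who build on Kuroki and Pearl (2014) and Miao et al. (2018). Nair and Jiang (2021) use longer pasts and futures. Shi et al. (2022) and Bennett and Kallus (2024) use bridge functions. These works give sufficient conditions for exact evaluation, and Corollary 1 is essentially their argument. Theorem 1 describes what remains when the conditions fail, and Theorem 2 supplies a converse.

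**Partial Identification:** Worst-case bounds go back to Manski (1990). Alvarez and Ferrando (2026) obtain sharp bounds for dynamic regimes by backward induction, given the possible transitions and the places where confounding may occur. Kallus and Zhou (2020) and Bruns-Smith (2021) treat memoryless confounders, and Namkoong et al. (2020) confine confounding to one decision. Kausik et al. (2024) give negative results for confounders with memory and a positive one for constant confounders. Ghassami et al. (2023) bound the effect of a single treatment using proxies without completeness. We know of no earlier sharp bounds for an evolving confounder under a one-sided rank condition.

**Realization and Information Design:** Representing hidden states by invariant convex sets of forecasts is due to Heller (1965), and the spaces $E_t$ are those of predictive state representations (Littman, Sutton and Singh 2001). Optimizing over information through concave envelopes comes from Aumann and Maschler (1995) and Kamenica and Gentzkow (2011). Ely (2017) and Renault, Solan and Vieille (2017) give dynamic versions. We use these ideas to optimize over confounders. Our perturbation arguments use Hilbert's projective metric (Birkhoff 1957).

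## 8 Conclusion and Future Work

One informative view of the hidden state determines an exact interval of policy values, and the interval can be narrow even when the confounder persists.

Several limits remain. Sharpness refers to models of unrestricted size, so a known cap on the number of hidden states could narrow the bounds. Theorems 3 and 4 treat proxies as ordinary measurements and allow a factor $1+\varepsilon$ in $\Lambda$. The estimator of Theorem 3 is not claimed to be computationally efficient. An efficient algorithm that also exploits the independence of a weak proxy is the natural next step.

## References

- Alvarez, A., and Ferrando, S. 2026. Sharp causal bounds for dynamic treatment regimes. arXiv:2609.06397.
- Aumann, R., and Maschler, M. 1995. *Repeated Games with Incomplete Information*. MIT Press.
- Awerbuch, B., and Kleinberg, R. 2008. Online linear optimization and adaptive routing. *JCSS*.
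- Bennett, A., and Kallus, N. 2024. Proximal reinforcement learning. *Operations Research*.
- Birkhoff, G. 1957. Extensions of Jentzsch's theorem. *Trans. AMS*.
- Bruns-Smith, D. 2021. Model-free and model-based policy evaluation when causality is uncertain. *ICML*.
- Condon, A.; Feigenbaum, J.; Lund, C.; and Shor, P. 1997. Random debaters and the hardness of approximating stochastic functions. *SIAM J. Comput.*
- Devroye, L., and Lugosi, G. 2001. *Combinatorial Methods in Density Estimation*. Springer.
- Ely, J. 2017. Beeps. *American Economic Review*.
- Ghassami, A.; Zhang, Y.; Shpitser, I.; and Tchetgen Tchetgen, E. 2023. Partial identification of causal effects using proxy variables. arXiv:2304.04374.
- Goldberg, P., and Jerrum, M. 1995. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*.
- Heller, A. 1965. On stochastic processes derived from Markov chains. *Ann. Math. Statist.*
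- Kallus, N., and Zhou, A. 2020. Confounding-robust policy evaluation in infinite-horizon reinforcement learning. *NeurIPS*.
- Kamenica, E., and Gentzkow, M. 2011. Bayesian persuasion. *American Economic Review*.
- Kausik, C., et al. 2024. Offline policy evaluation and optimization under confounding. arXiv:2211.16583.
- Kuroki, M., and Pearl, J. 2014. Measurement bias and effect restoration in causal inference. *Biometrika*.
- Littman, M.; Sutton, R.; and Singh, S. 2001. Predictive representations of state. *NeurIPS*.
- Manski, C. 1990. Nonparametric bounds on treatment effects. *American Economic Review*.
- Miao, W.; Geng, Z.; and Tchetgen Tchetgen, E. 2018. Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika*.
- Nair, Y., and Jiang, N. 2021. A spectral approach to off-policy evaluation for POMDPs. arXiv:2109.10502.
- Namkoong, H.; Keramati, R.; Yadlowsky, S.; and Brunskill, E. 2020. Off-policy policy evaluation for sequential decisions under unobserved confounding. *NeurIPS*.
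- Renault, J.; Solan, E.; and Vieille, N. 2017. Optimal dynamic information provision. *Games Econ. Behav.*
- Shi, C.; Uehara, M.; Huang, J.; and Jiang, N. 2022. A minimax learning approach to off-policy evaluation in confounded partially observable Markov decision processes. *ICML*.
- Tennenholtz, G.; Mannor, S.; and Shalit, U. 2020. Off-policy evaluation in partially observable environments. *AAAI*.
- Uehara, M., et al. 2023. Future-dependent value-based off-policy evaluation in POMDPs. *NeurIPS*.

## Appendix A: Main Results

### A.1 Proof of Theorem 1

The auxiliary lemmas are proved in Appendix B. The first turns splits into a model.

**Lemma 1.** Let finitely many states $s$, each attached to a pair $(t,z)$, carry laws $c_s$ of the future with an independent proxy and positive action probabilities. Suppose probability weights $\mu$ satisfy
$$\sum_s\mu(s|h_0)c_s=b_{h_0},\qquad\sum_{s'}\mu(s'|s,a,y)c_{s'}=c_s^{ay}.$$
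Consider the model with initial law $P^b(h_0)\mu(s|h_0)$ and
$$O(o|s)=c_s(o),\qquad\pi_b(a|s)=c_s(a),\qquad T(y,s'|s,a)=c_s(y|a)\mu(s'|s,a,y).$$
Its forecasts are the $c_s$, and its log has law $P^b$.

*Validity.* Take an admissible model, and let $\mu(u'|u,a,y)$ be the conditional law of its next hidden state. Then $c_u^{ay}=\sum_{u'}\mu(u'|u,a,y)c_{u'}$. By backward induction $c_u\in\mathcal S_t$, and this sum is a split. So is $b_{h_0}=\sum_uP^b(u|h_0)c_u$.

Let $J_t(h,u)$ be the return of $\pi_e$ started at time $t$ from state $u$ with history $h$, and extend it linearly to measures $m$. The law of $y$ after choosing $a$ at $u$ is $c_u(y|a)$ under either policy, and the transition does not depend on $o$. Hence
$$J_t(m,u)=\sum_{a,y}c_u(y|a)\Big[|m^{ay}|\,r(y)+\gamma\sum_{u'}\mu(u'|u,a,y)J_{t+1}(m^{ay},u')\Big].\tag{5}$$
If $J_{t+1}(\cdot,u')\le Q^+_{t+1}(\cdot,c_{u'})$ for all $u'$, the inner sum is at most $V^+_{t+1}(m^{ay},c_u^{ay})$. Thus $J_t(m,u)\le Q_t^+(m,c_u)$ for all $t$. The initial split gives $v\le v^+$. The proof of $v\ge v^-$ is symmetric.

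*Sharpness.* Suppose every $b_{h_0}$ has a split, and fix $\varepsilon>0$. We build a finite forest whose nodes are labeled by pairs $(m,c)$.

For each $h_0$, choose a split within $\varepsilon$ of $V_0^+(h_0,b_{h_0})$ and create the roots $(h_0,c_i)$. At a node $(m,c)$, for each possible $(a,y)$, choose a split of $c^{ay}$ within $\varepsilon|m^{ay}|$ of $V_{t+1}^+(m^{ay},c^{ay})$. Create the children $(m^{ay},c_i)$.

Lemma 1 gives an admissible model whose hidden states are these nodes. We have $\sum_{a,y}c(y|a)|m^{ay}|=|m|$, so (5) and induction give $v\ge v^+-(L+1)\varepsilon$. The same construction approaches $v^-$.

Finally, choosing between two admissible models by a hidden coin at time $0$ gives an admissible model. The set of values is therefore convex. ∎

### A.2 Proof of Proposition 1

By the support hypothesis and backward induction, every law in $E_t(z)$ with the same support as $p_{t,z}$ lies in $\mathcal S_t(z)$, and so do its conditional laws.

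Run a given admissible model with probability $1-\kappa$ and the history model otherwise. We modify only the second branch, so the value changes by at most $\kappa(L+1)$.

Proceed forward in $t$. For each $z$, fix a history $h$ ending in $z$. Let $\bar c$ be the average forecast of all states so far present at $(t,z)$. For small $\kappa'>0$, write $b_h=\kappa'\bar c+(1-\kappa')b'$, where $b'$ has full support. Add a state with forecast $b'$, continued without further splitting. This gives a split $\lambda$ of $b_h$ with positive weight on every state at $(t,z)$, including $h$ itself.

Let $v_1,\dots,v_k$ be a basis of the kernel of $\lambda\mapsto\sum_s\lambda_sc_s$, scaled so that $\lambda\pm v_i\ge0$. When the history model is about to enter $h$, use one of the splits $\lambda\pm v_i$ instead, selected by the current label. If $k=0$, use $\lambda$. All these splits have mean $b_h$, so the labels are independent of the rest of the log.

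The posteriors of $u_t$ under the two labels for $\lambda\pm v_i$ differ by a nonzero multiple of $v_i$. The span of the posteriors therefore contains the kernel. Their images span $E_t(z)$, which contains every forecast. Hence the posteriors span all signed measures on the states. ∎

### A.3 Proof of Theorem 2

Suppose a bridge exists. A linear function has the same mean under all splits of $b$. So (3) and backward induction give $V_t^\pm(m,b)=\sum_hm(h)\ell_t(h,b)$ for $m$ supported on live histories. Here we use that $c\in E_t$ vanishes wherever $p_{t,z}$ does, so the updates of $m$ stay on live histories. This proves part 1.

For part 2, single histories suffice in (1). Let $\Delta_t(h,\cdot)=V_t^+(h,\cdot)-V_t^-(h,\cdot)$. This function is concave and nonnegative on $\operatorname{conv}\mathcal S_t$. If it vanishes at a relative interior point, it vanishes identically.

Fix an admissible model with positive transitions. Its forecasts at $(t,z)$ span $E_t(z)$. Each $b_{h_0}$ and each $c_u^{ay}$ is a strictly positive mixture of all the forecasts at the relevant pair $(t,z)$. It is therefore a relative interior point of the corresponding set $\operatorname{conv}\mathcal S_t(z)$.

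Since $v^+=v^-$, we get $\Delta_0(h_0,\cdot)\equiv0$. Suppose $\Delta_t(h,\cdot)\equiv0$ and $hoay$ is live. Some state $u$ has $c_u(o,a,y)>0$. On $\mathcal S_t$ we have
$$V_t^-\le Q_t^-\le Q_t^+\le V_t^+,\tag{6}$$
so $Q_t^+(h,c_u)=Q_t^-(h,c_u)$. By (1), $\Delta_{t+1}(hoay,c_u^{ay})=0$. Hence $\Delta_{t+1}(hoay,\cdot)\equiv0$.

Thus at every live history $V_t^+=V_t^-$ is both concave and convex. It extends to a linear functional $\ell_t(h,\cdot)$, and equality in (6) is (3). ∎

### A.4 Proof of Theorem 3

For laws with the same support, let $\rho(c,c')=\log\max(c/c')+\log\max(c'/c)$. Set $\rho=\infty$ otherwise. This is a metric, and conditioning does not increase it. We use two elementary facts:
$$e^{-\rho(c,c')}\le c/c'\le e^{\rho(c,c')},\qquad\text{and}\qquad |c/c'-1|\le s/4\ \Rightarrow\ \rho(c,c')\le s\quad(s\le1).\tag{7}$$

Write $\mathcal S_t^\Lambda$ to show the dependence on $\Lambda$. In the proxy-free case these sets are convex, by backward induction. They consist of the laws in $E_t$ that satisfy the influence bound, both unconditionally and after conditioning on any prefix. If $I(\Lambda)\neq\emptyset$, they contain every $b_h$ and $p_{t,z}$.

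Call a family of sets of laws $G_t\subset E_t$ *closed* if its members have positive action probabilities and $c^x\in\operatorname{conv}G_{t+1}$ for all $c\in G_t$ and all possible $x$.

**Lemma 2.** Let $P$ be a law of the log, with spaces $E_t$ and a closed family $G_t$. Let $0<20\delta\le\theta\le1$. Let $M$ be a model whose log has a law within $\rho$-distance $\delta$ of $P$. Suppose that:

- (a) every forecast of $M$ at time $t$ is within $\delta$ of a member of $G_t$;
- (b) $\operatorname{conv}G_t$ contains every law in $E_t$ within $\theta$ of a mixture of those forecasts.

Then there is a model with log law $P$ and forecasts in $G$ in which every policy has value within $100L^2\delta/\theta$ of its value in $M$.

**Lemma 3.** Let $P$ and $P'$ be $K$-conditioned, with $I_P(\Lambda)\ne\emptyset$. Let $\delta\le1$ and $\|P-P'\|_1\le\delta/(144\Lambda^2K^3L)$. Then $\rho(P,P')\le\delta$ and $\rho(p_{t,z},p'_{t,z})\le\delta$. Moreover, every $c\in\mathcal S_t^\Lambda(P)$ is within $\delta$ of a law in $E_t'$.

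Set
$$\theta=\varepsilon/20,\qquad\delta=\varepsilon\theta/(400L^2).\tag{8}$$
Let $P,P'$ satisfy Lemma 3, and put $G_t=\mathcal S_t^{(1+\varepsilon)\Lambda}(P')$. Consider a law in $E'_t$ within $\theta$ of $\mathcal S_t^\Lambda(P)$. It and all its conditional laws are within a factor $\Lambda e^{\theta+\delta}\le(1+\varepsilon)\Lambda$ of the corresponding $p'$. So it lies in $G_t$.

Lemma 2, with target law $P'$, now applies to every model admissible for $(P,\Lambda)$. For all policies at once,
$$I_P(\Lambda)\subseteq I_{P'}((1+\varepsilon)\Lambda)+[-\varepsilon,\varepsilon].\tag{9}$$

It remains to estimate $P^b$. Choosing bases of the spaces $E_t(z)$ writes the probability of each log as a polynomial of degree $O(L)$ in at most $D$ parameters. By the bound of Goldberg and Jerrum (1995) for polynomially parameterized classes, the sets $\{P_1>P_2\}$ have VC dimension $V=O(D\log(2L))$.

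If the true law belongs to a class whose sets $\{P_1>P_2\}$ have VC dimension $V$, the minimum distance estimate belongs to that class. With probability at least $1-\beta$ its $\ell_1$ error is $O(\sqrt{(V+\log(1/\beta))/N})$ (Devroye and Lugosi 2001). Let $\hat P$ be this estimate for the $K$-conditioned laws of dimension at most $d$.

For the stated $N$, the error is a sufficiently small constant times $\varepsilon^2/(\Lambda^2K^3L^3)$. Return
$$\hat I=I_{\hat P}((1+\varepsilon/3)\Lambda)+[-\varepsilon/3,\varepsilon/3].$$
Apply (9) with $\varepsilon/3$, first from $P^b$ to $\hat P$ and then back. Since $(1+\varepsilon/3)^2\le1+\varepsilon$, the interval $\hat I$ is $\varepsilon$-sharp. ∎

### A.5 Proof of Theorem 4

Gaussian elimination, run forward over histories and backward over futures, gives coordinates for each $E_t(z)$ in polynomial time. In these coordinates we can compute $p=p_{t,z}$, the conditioning maps, and $e(w)$ for any given future $w$, all with polynomial bit size.

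Use the parameters (8). Let $N_t(s)$ be the set of laws in $E_t$ within distance $s$ of $\mathcal S_t^\Lambda$. Conditioning maps $N_t(s)$ into $N_{t+1}(s)$.

We construct, backward in time and for each $z$, a finite set of laws $G_t$ and a finite set of futures $W_t$ with three properties:

1. The family $G$ is closed, and $G_t\subset\mathcal S_t^{(1+\varepsilon)\Lambda}$.
2. Every $c\in N_t(\theta+t\delta)$ is a mixture of members of $G_t$ within $\delta$ of $c$.
3. For every $w\in\operatorname{supp}p$ there is $w'\in W_t$ such that $\log(c(w)/c(w'))$ has oscillation at most $(L+1-t)\delta$ over $c\in\operatorname{conv}G_t$.

At time $L+1$ both sets are singletons. Suppose they are built at time $t+1$.

*Reducing the futures.* Let $B$ be the set of $e\in E_t$ of mass one such that $e(x)>0$ and $e^x\in\operatorname{conv}G_{t+1}$ whenever $p(x)>0$. This is a convex set of laws, and membership is decided by linear programming. By property 2, $B\supset N_t(\theta+(t+1)\delta)$. In particular $p\in B$.

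Call $xw'$ a *candidate* if $p(x)>0$ and $w'\in W_{t+1}$. Put $\varphi_w(e)=e(w)/p(w)$. By property 3 and $p\in B$, every $w\in\operatorname{supp}p$ has a candidate $\tilde w$ with
$$\exp(-L\delta)\le\varphi_w(e)/\varphi_{\tilde w}(e)\le \exp(L\delta)\qquad\text{for all }e\in B.\tag{10}$$

For $f\in E_t$ of mass zero, let $\|f\|=\max_w|\varphi_w(f)|$. Some candidate has $|\varphi_{\tilde w}(f)|\ge\|f\|/2$. To see this, scale $f$ so that $\|f\|=\theta/4$. Then $p+f\in N_t(\theta)\subset B$ by (7), and (10) gives $|\varphi_w(f)-\varphi_{\tilde w}(f)|\le3L\delta\le\theta/8$.

The candidate functionals therefore span the dual of the mass-zero subspace. Choose a basis $\varphi_1,\dots,\varphi_k$ among them, where $k<d$. Swap in another candidate whenever doing so more than doubles the absolute determinant, as in Awerbuch and Kleinberg (2008). This stops after polynomially many swaps, because the determinants have polynomial bit size. By Cramer's rule every candidate then has coefficients in $[-2,2]$. Hence
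$$\|f\|\le4d\max_j|\varphi_j(f)|.\tag{11}$$

*Constructing $G_t$.* Let $\sigma=\delta/(32d\Lambda)$ and $\Lambda_1=(1+\varepsilon/2)\Lambda$. Let $G_t$ consist of the $e\in B$ with $\varphi_j(e)\in\sigma\mathbb Z$ for all $j$, and $\varphi_{\tilde w}(e)\in[\Lambda_1^{-1},\Lambda_1]$ for all candidates. There are at most $(1+2\Lambda/\sigma)^d$ lattice points to test. Property 1 follows from (10) and $\Lambda_1\exp(L\delta)\le(1+\varepsilon)\Lambda$.

For property 2, take $c\in N_t(\theta+t\delta)$, so that $c\ge p/(2\Lambda)$. It is a mixture of the corners $e$ of its lattice cell. By (11), $\|e-c\|\le\delta/(8\Lambda)$, so $\rho(e,c)\le\delta$ by (7). Thus $e\in N_t(\theta+(t+1)\delta)\subset B$. Also $e$ is within a factor $\Lambda\exp(2\theta)\le\Lambda_1$ of $p$. Hence $e\in G_t$.

*Constructing $W_t$.* On laws, each candidate has the form
$$\varphi_{\tilde w}(e)=1+\sum_j\zeta_j\varphi_j(e-p),\qquad\zeta\in[-2,2]^k.$$
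Divide $[-2,2]^k$ into cubes of side $\delta/(8d\Lambda^2)$, and keep one candidate from each occupied cube.

On $\operatorname{conv}G_t$ we have $|\varphi_j(e-p)|\le2\Lambda$ and $\varphi_{\tilde w}(e)\ge1/(2\Lambda)$. Two candidates in the same cube therefore have log ratio in $[-\delta/2,\delta/2]$. Since $\operatorname{conv}G_t\subset B$, property 3 follows from the same property at time $t+1$. Both $|G_t|$ and $|W_t|$ are $(dL\Lambda/\varepsilon)^{O(d)}$.

*Evaluation.* Apply Theorem 1 with the restriction $\mathcal C_t=G_t$. Since $G$ is closed, $\mathcal S_t=G_t$. The history enters only through the memory of the controller, and each envelope in (2) is a linear program. Rounding at each time step, we compute the resulting interval $I_G$ to accuracy $\varepsilon/4$ within the stated time.

Property 1 gives $I_G\subset I((1+\varepsilon)\Lambda)$. By property 2, Lemma 2 applies to every model admissible for $\Lambda$. So every point of $I(\Lambda)$ is within $100L^2\delta/\theta=\varepsilon/4$ of $I_G$. Widening the computed interval by $\varepsilon/2$ makes it $\varepsilon$-sharp. ∎

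### A.6 Proof of Theorem 5

In both reductions $\gamma=1$. There is an absorbing observed state in which the actions are fair coins and the rewards are zero.

*PSPACE-hardness.* Take a CNF formula whose $n$ variables are set in order, alternately by a maximizing player and by a fair coin. Let $\omega$ be the optimal expected fraction of satisfied clauses. Approximating $\omega$ within some constant factor is PSPACE-hard (Condon et al. 1997). Since $\omega\ge1/2$, so is approximating it within some additive constant.

Define $P^b$ by the following POMDP, with $L=n$ and a small $\kappa>0$. The hidden state is $(j,f,s)$:

- $j$ is a uniformly chosen clause, fixed throughout;
- $f$ indicates whether the variables set so far satisfy $j$;
- $s$ is a fresh bit with $\Pr(s=1)=g\kappa$, where $g\in\{1,2\}$ is a fair draw shown in the preceding record.

The action *stop* displays the hidden state, pays zero, and leads to absorption. Before time $n$, the action *continue* sets and displays the next variable. At the player's steps the variable is set to $s$, and the behavior policy continues with probability $1/2$ if $s=1$ and $\kappa^2$ if $s=0$. At the other steps the variable is a fair coin and the behavior policy continues with probability $1/2$. At time $n$ it continues with probability $1/2$, and continuing pays $f$. There are no other rewards, and $\pi_e$ always continues.

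After a partial assignment $\tau$, the posterior of the hidden state is $\beta_\tau\otimes\mathrm{Ber}(g\kappa)$. Under $\beta_\tau$ the clause is uniform and $f$ is a function $f_\tau(j)$. Because *stop* displays the state, the laws in $E_t$ correspond exactly to the probability measures in $\operatorname{span}\{\beta_\tau\}\otimes\mathbb R^2$.

Consider a component of a split of $\beta_\tau\otimes\mathrm{Ber}(g\kappa)$. It is supported on $\{f=f_\tau(j)\}$. For each $s$ its marginal on $j$ is constant, as for every element of the span. It therefore equals $\beta_\tau\otimes\mathrm{Ber}(q)$ for some $q$. Conversely every $q\in[0,1]$ is allowed, since all its conditional laws are history forecasts.

So a split can affect only the probability with which the player's current variable equals one. This gives $v^+\le\omega$. Splitting into $q\in\{0,1\}$ sets the variable to $0$ with probability at least $1-2\kappa$. Not splitting sets it to $1$ with probability at least $(\kappa/2)/(\kappa/2+\kappa^2)\ge1-2\kappa$. Hence $v^+\ge\omega-2\kappa n$. Take $\kappa$ to be a small constant divided by $n$.

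*NP-hardness.* Let $w_1,\dots,w_n$ be an instance of PARTITION. For real $\xi$, define a signed law $c_\xi$ of the log by the following first step.

| Action | Reward | Next | Probability |
|---|---|---|---|
| 1 | 1 | absorbed | $1/8$ |
| 1 | 0 | absorbed | $(3+\xi)/16$ |
| 0 | 0 | absorbed | $(3-\xi)/16$ |
| 0 | 0 | continues | $1/2$ |

In the last case the remaining actions are fair and the rewards are zero. The log shows $n$ fair signs $s_i$, followed by a bit that equals one with probability
$$\frac{(\sum_is_iw_i)^2-\xi}{(\sum_iw_i)^2+2}.$$
Let $h_0$ take two equally likely values with the same observed state and with forecasts $c_0$ and $c_{-1}$. Each later forecast is affine in $(\Sigma,\Sigma^2-\xi)$, where $\Sigma$ is the current signed sum. So $d\le3$, and $P^b$ has a representation of polynomial size.

The signed law $c_\xi$ is affine in $\xi$, and it is nonnegative exactly for $\xi\in[-2,\xi^*]$. Here $\xi^*=0$ if a partition exists, and $\xi^*\ge1$ otherwise. The policy that always takes action $1$ has $Q_0^+(\xi)=2/(5+\xi)$, which is convex. So $v^+$ is its chord over $[-2,\xi^*]$, evaluated at $-1/2$. This equals $7/15$ if a partition exists, and is at least $1/2$ otherwise. ∎

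## Appendix B: Auxiliary Lemmas

### B.1 Proof of Lemma 1

Suppose the forecasts at time $t+1$ are the prescribed ones. From state $s$, the probability of $(o,a,y)$ followed by a future $w$ is
$$c_s(o)\,c_s(a)\,c_s(y|a)\sum_{s'}\mu(s'|s,a,y)c_{s'}(w)=c_s(o)\,c_s(a,y)\,c_s^{ay}(w).$$
This equals $c_s(o,a,y,w)$ because the proxy is independent under $c_s$. The initial splits then give the law $P^b$. ∎

### B.2 Proof of Lemma 2

For each state $u$ of $M$, choose $\hat c_u\in G_t$ within $\delta$ of $c_u$. Fix $u$ and a possible $x$, and let $\mu$ be the conditional law of the next state in $M$. Put
$$b=c_u^x=\sum_{u'}\mu(u')c_{u'},\qquad b_1=\hat c_u^{\,x},\qquad b_2=\sum_{u'}\mu(u')\hat c_{u'}.$$
Both $b_1$ and $b_2$ lie in $E_{t+1}$ and are within a factor $e^\delta$ of $b$.

Let $\kappa=20\delta/\theta$ and $b_3=b_2+(b_1-b_2)/\kappa$. Then $b_3\in E_{t+1}$ has mass one, and
$$b_1=(1-\kappa)b_2+\kappa b_3,\qquad|b_3/b-1|\le2\delta+3\delta/\kappa\le\theta/4.$$
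By (7) and hypothesis (b), $b_3\in\operatorname{conv}G_{t+1}$.

Label each state $u$ by $\hat c_u$. After $(u,x)$, follow $\mu$ with probability $1-\kappa$. With probability $\kappa$, use a split of $b_3$ into members of $G_{t+1}$, and continue from there with any splits in $G$, which exist by closedness. Treat the initial forecasts in the same way. By Lemma 1 the resulting model has log law $P$ and forecasts in $G$.

Couple the two models under any evaluation policy. The initial record and each outcome differ with probability at most $\delta$. Each hidden state is diverted with probability $\kappa$. The episodes therefore differ with probability at most $(L+2)\delta+(L+1)\kappa\le43L\delta/\theta$. Returns lie in $[0,2L]$, which gives the claim. ∎

### B.3 Proof of Lemma 3

Put $\xi=2K\|P-P'\|_1$. Taking $e=p_{t,z}$ in (4) shows that every possible $z_t$ has probability at least $1/K$. So $P$ and $P'$ have the same possible $h_0$ and $z_t$, and
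$$\|p_{t,z}-p'_{t,z}\|_1\le\xi,\qquad\|b_{h_0}-b'_{h_0}\|_1\le\xi.$$
Since $\xi<1/K$, they also have the same possible steps $x$ at each $(t,z)$.

Every law $c=\sum_h\omega(h)P(h,\cdot)$ in $E_t$, written as in (4), has a *partner* $c'=\sum_h\omega(h)P'(h,\cdot)$ in $E'_t$. It satisfies $\|c-c'\|_1\le\xi$.

Let $\alpha_t=\xi+4\Lambda^2K^2\xi(L+1-t)$, so that $\alpha_0\le9\Lambda^2K^2L\xi\le\delta/8$. We claim that
$$c\in\mathcal S_t^\Lambda(P),\quad e\in E'_t,\quad\|c-e\|_1\le\xi\quad\Longrightarrow\quad|e-c|\le\alpha_tc.\tag{12}$$
This is immediate at time $L+1$. Assume it at time $t+1$, where it gives $p'\le2p$.

If the step $x$ is impossible, both $c(x,\cdot)$ and $e(x,\cdot)$ vanish. Otherwise $c(x)\ge1/(\Lambda K)$. Let $b=c^x$, let $b'$ be its partner, and let $e_1=e(x,\cdot)/c(x)$. Then $e_1-b'\in E'_{t+1}$ has $\ell_1$ norm at most $2\Lambda K\xi$. Applying (4) for $P'$,
$$|e_1-b'|\le2\Lambda K^2\xi\,p'\le4\Lambda^2K^2\xi\,b.$$
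Also $|b'-b|\le\alpha_{t+1}b$ by induction. Adding these bounds proves (12).

Apply (12) to the pairs $(c,c')$, $(p,p')$ and $(b_{h_0},b'_{h_0})$. In each pair the ratio lies in $[1-\delta/8,1+\delta/8]$, so its logarithm has oscillation at most $\delta/2$. This gives the claim for $p$, and the claim for $c$ after normalizing $c'$. Finally $|P'(h_0)/P(h_0)-1|\le\xi\le\delta/8$, so $\rho(P,P')\le\delta$. ∎
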